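# Robustly Complete Finite Abstractions for Control Synthesis of Bounded-Drift Stochastic Systems on Unbounded State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction of a stochastic control system is robustly complete if its failure to produce a controller proves that a slightly perturbed system has none. Meng and Liu studied this property on a bounded working space, which a system with nondegenerate Gaussian noise leaves almost surely. In this paper, we dispense with the working space. We consider discrete-time systems, in any dimension, whose increments have bounded drift and noise coefficients that can be approximated effectively and uniformly by step functions on finite polyhedral partitions. We also consider their lattice counterparts. These include counter machines, so no algorithm approximates their optimal satisfaction probabilities.

We measure perturbations by their running mean. Given polyhedral labels, an $\omega$-regular specification, intensities $\vartheta_1<\vartheta_2$ and $\delta>0$, we construct a finite abstraction with a computable value $\nu$. It yields a policy that guarantees probability $\nu-\delta$ at intensity $\vartheta_1$, and no deterministic policy guarantees more than $\nu+\delta$ at intensity $\vartheta_2$. For perturbations bounded only in long-run mean, we obtain a zero–one law whose critical intensity is computable whenever it is finite.

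## I. INTRODUCTION

Abstraction-based synthesis replaces a control system by a finite model and solves a game on that model. Soundness says that a solution of the game gives a correct controller. Robust completeness gives a meaning to failure: if the game has no solution, then no controller tolerates a slightly larger perturbation. Meng and Liu [1] brought this principle to the control of stochastic systems with probabilistic $\omega$-regular specifications.

Their construction grids a bounded working space and collapses its complement into one absorbing state. For infinite-horizon properties this is a serious restriction. Under uniformly nondegenerate Gaussian noise the absorbing state is reached almost surely, so the abstraction cannot describe recurrence or persistence of the real trajectory. Enlarging the working space does not help. Nor can the restriction simply be dropped, because very simple dynamics on an unbounded space simulate counter machines.

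We show that an arbitrarily small perturbation, measured in running mean, makes a finite abstraction possible for a large class of systems with bounded drift. The abstraction grids $X_t/t$ instead of $X_t$. The difficulty is that the dynamics near a switching surface, or near an intersection of such surfaces, remain microscopic however large $t$ becomes. We prove that one computable scale nevertheless determines, to any prescribed accuracy, what can be enforced at every larger scale.

### A. Related Work

Decidability under perturbation was studied for Turing machines and hybrid systems in [2]. Robustly complete abstractions were constructed for non-stochastic control in [3], for stochastic verification in [4], and for stochastic control in [1], all on bounded domains. Asymptotic optimality of uncertain MDP abstractions for finite-trace specifications is studied in [5]. The complete supermartingale certificates of [6] provide proof rules, rather than a terminating synthesis procedure.

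On unbounded lattices, positive recurrence of homogeneous random walks in an orthant is undecidable [7], as is stability of priority queueing networks [8]. Positive results are known for a single counter [9], and for lossy systems in which losses grow with the configuration and create a finite attractor [10]. We assume no bound on the dimension, no attractor and no irreducibility.

Several of our ingredients have precedents. Dividing the state by a large parameter is fluid scaling [11]. Rate-limited adversaries appear in adversarial queueing theory [12], and our accounting of their budget follows energy parity games [13]. Section III borrows the perturbed test function idea [14] and regularization along strata [15] from the theory of Hamilton–Jacobi equations. The closest analytic results we know concern homogenization of control Hamiltonians with defects [16]. Here we need nonconvex operators, interfaces of every codimension, effective constants, and automaton states that the perturbation cannot alter directly.

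### B. Contributions

Our results concern deterministic policies and systems with polyhedral labels that either satisfy Assumption II.1 or are lattice systems (Definition II.2).

- We construct sound and robustly complete finite abstractions for every probabilistic $\omega$-regular specification, on the whole state space, under perturbations bounded in running mean (Theorem V.3). Robust synthesis is therefore decidable up to arbitrarily small slack in intensity and probability.
- As the main tool, we show that Lipschitz supersolutions of piecewise homogeneous Bellman inequalities with finitely many modes can be rescaled by any factor with arbitrarily small loss (Theorem III.2).
- Under perturbations bounded in long-run mean, we prove that every $\omega$-regular specification has a critical intensity, computable when finite, at which its value drops from one to zero (Theorem VI.1).

Our perturbation class differs from the stepwise $\mathcal L^1$ class of [1]; see Remark II.4.

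Section II introduces the systems, and Section III proves the rescaling theorem. Section IV constructs the abstraction and proves its soundness. Section V proves robust completeness. Section VI treats long-run bounds, and Section VII concludes.

### C. Conventions for Notation

We write $|\cdot|$ for the infinity norm and its operator norm, and $B(x,r)$ for the closed ball. For a function on a lattice, only the lattice points of a ball are considered. The map $\operatorname{sat}_J$ clips each coordinate to $[-J,J]$, and $\lfloor\cdot\rfloor$ acts coordinatewise. For $M>0$ we put $V^M(x)=MV(x/M)$. A *polyhedral partition* consists of the sign cells of finitely many rational affine functions.

## II. PRELIMINARIES

### A. The Concrete Systems

We consider
$$X_{t+1}=X_t+f(X_t,u_t,v_t)+b(X_t)w_t+\xi_t,\qquad X_0=x_0\in\mathbb Q^d. \tag{1}$$
Here $u_t\in\mathcal U$ is the control, $v_t\in\mathcal V$ is an adversarial disturbance, the $w_t$ are i.i.d. standard Gaussian vectors, and $\xi_t$ is the perturbation. The sets $\mathcal U,\mathcal V$ are compact. The labelling function $\ell:\mathbb R^d\to2^{\rm AP}$ is constant on the cells of a polyhedral partition.

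**Assumption II.1.** For every rational $\eta>0$ one can compute a polyhedral partition, finite sets $\hat{\mathcal U}\subseteq\mathcal U$ and $\hat{\mathcal V}\subseteq\mathcal V$, and rational-valued functions $\hat f,\hat b$ that are constant in $x$ on each cell, such that
$$|f(x,u,v)-\hat f(x,\hat u,\hat v)|\le\eta,\qquad |b(x)-\hat b(x)|\le\eta$$
for all $x,u,v$. Here $u\mapsto\hat u$ and $v\mapsto\hat v$ are Borel retractions onto the finite sets.

The assumption allows polyhedral switching and degenerate noise. It holds for computable Lipschitz functions of $(\operatorname{sat}_1(Gx),u,v)$, with $G$ rational and $\mathcal U,\mathcal V$ rational boxes. It also holds for the systems of [1], given by computable data and stopped outside a rational box.

**Definition II.2.** A *lattice system* is
$$X_{t+1}=X_t+\Delta_t+\xi_t\in\mathbb Z^d,\qquad |\Delta_t|\le J,$$
with finite $\mathcal U,\mathcal V$, an integer $J\ge1$ and an integer matrix $G$. The label of $x$ depends only on the *pattern* $\sigma(x)=\operatorname{sat}_J(Gx)$. The conditional law of $\Delta_t\in\mathbb Z^d$ is rational and depends only on $(\sigma(X_t),u_t,v_t)$.

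Controlled homogeneous walks in an orthant become lattice systems after reflection in the coordinate hyperplanes. Folding back does not increase $|\xi_t|$.

### B. Policies, Perturbations and Specifications

A *policy* is a sequence of Borel maps $u_t=\kappa_t(X_0,\dots,X_t)$. As in [1], policies are deterministic. They do not observe $\xi_t$. An *environment* chooses $v_t$ knowing the past and $u_t$, and then chooses $\xi_t$ knowing also the current noise. It may randomize.

**Definition II.3.** An environment is *$\vartheta$-bounded* if, surely,
$$\sum_{t<T}|\xi_t|\le\vartheta T\qquad\text{for all }T\ge1.$$

An $\omega$-regular specification $\Psi$ is given by a deterministic parity automaton [17]. Its state $q_{t+1}$ is determined by $q_t$ and $\ell(X_t)$. States have positive integer priorities, and $X\vDash\Psi$ if the largest priority seen infinitely often is even. We put
$$\operatorname{Val}(\vartheta)=\sup_{\kappa}\ \inf_{\vartheta\text{-bounded environments}}\mathbf P(X\vDash\Psi).$$

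**Remark II.4.** In [1] the larger perturbation satisfies $\mathbf E|\xi_t|\le\vartheta$ at each step. Definition II.3 implies this bound for the Cesàro means of $\mathbf E|\xi_t|$, but neither class contains the other. Both allow rare large jumps, so neither permits confinement to a bounded set forever when $\vartheta>0$. Pointwise bounded disturbances can be placed in $v_t$. With $\vartheta_1=0$ below, only the arbitrarily small slack is then of the averaged kind.

**Example II.5.** Let $X_{t+1}=X_t+u_t+w_t+\xi_t$ on $\mathbb R$, with $|u_t|\le1$ and $x_0=5$. Let $\Psi$ be "always $x>0$". For $\vartheta<1$, the input $u\equiv1$ and the exponential martingale bound give $\operatorname{Val}(\vartheta)\ge1-e^{-10(1-\vartheta)}$. Any sound abstraction that counts leaving a bounded set as failure certifies only probability $0$.

### C. Robust Abstractions

**Definition II.6.** Let $0\le\vartheta_1<\vartheta_2$ and $\delta>0$. A finite abstraction with value $\nu$ is

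1. *sound* if it yields a policy with $\mathbf P(X\vDash\Psi)\ge\nu-\delta$ against every $\vartheta_1$-bounded environment;
2. *robustly complete* if, for every policy, some $\vartheta_2$-bounded environment gives $\mathbf P(X\vDash\Psi)\le\nu+\delta$.

No algorithm achieves this with $\vartheta_1=\vartheta_2=0$ and $\delta<1/2$. Indeed, a two-counter machine is a lattice system whose third coordinate holds the control state, and its halting problem is undecidable [18].

## III. RESCALING OF SUPERSOLUTIONS

### A. Rule Systems

**Definition III.1.** A *format* $(G,J,Q)$ consists of an integer matrix with $d$ columns, an integer $J\ge1$ and a finite set of *modes*. A *rule system* attaches to each pattern and mode a finite, possibly empty, set of *rules* $(q',F)$. Here $q'\in Q$ is the *target*, and $F:\mathbb R^{B(0,J)}\to\mathbb R$ is nondecreasing, commutes with the addition of constants, and satisfies $|F(0)|\le J$.

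A function $V:\mathbb Z^d\to\mathbb R^Q$ is an *$\alpha$-supersolution at $(x,q)$* if
$$F\big(V_{q'}(x+\cdot)\big)\le V_q(x)+\alpha$$
for every rule attached to $(\sigma(x),q)$. We say "at $x$" if this holds for all $q$, and we omit $\alpha$ when it is zero.

Every rule satisfies
$$\min v-J\le F(v)\le\max v+J. \tag{2}$$

**Theorem III.2.** Given a format, an integer $L\ge1$ and a rational $\varepsilon\in(0,1]$, one can compute $C$ such that the following holds for every rule system of that format, every $M>0$ and every $D\subseteq\mathbb Z^d$.

Let $V:\mathbb R^d\to\mathbb R^Q$ be $L$-Lipschitz and a supersolution at all $z\in\mathbb Z^d$ with $\operatorname{dist}(Mz,D)\le C(1+M)$. Then some $W:\mathbb Z^d\to\mathbb R^Q$ is an $\varepsilon$-supersolution on $D$ and satisfies $|W-V^M|\le C(1+M)$ on $D$.

The function $V^M$ itself need not be an approximate supersolution, since dilation destroys the microscopic structure of $V$. We rebuild that structure by induction on $d$.

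### B. Gluing, Dimension Reduction and Change of Scales

**Lemma III.3.** Let $U:\mathbb Z^d\to\mathbb R^Q$ and $\theta>0$, and let $\rho:\mathbb Z^d\to[2J,\infty)$ be $\frac12$-Lipschitz. Suppose that for every $y\in D$ and $q_0\in Q$ there is a *patch* $P:\mathbb Z^d\to\mathbb R^Q$ such that

(a) $P_{q_0}(y)\le U_{q_0}(y)+\theta\rho(y)$;

(b) $P\ge U-\theta\rho(y)$ on $B(y,\rho(y))$;

(c) $P$ is an $\alpha$-supersolution at every $(x,q)$ with $x\in B(y,\rho(y))$ and $P_q(x)\le U_q(x)+2\theta\rho(y)$.

Then some $W$ is an $(\alpha+5\theta J)$-supersolution on $D$ with $|W-U|\le2\theta\rho$ on $D$.

*Proof.* Let $W_q(x)$ be the minimum of $P_q(x)+5\theta|x-y|$ over the patches whose center $y$ satisfies $|x-y|\le\rho(y)$, and zero if there are none. For such centers, $\rho(y)\le2\rho(x)$ and $\rho(x)\le\frac32\rho(y)$. The minimum is thus over a finite set, and $U-2\theta\rho\le W\le U+\theta\rho$ on $D$.

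Let $x\in D$, and let $(y,P)$ attain $W_q(x)$. Then
$$P_q(x)+5\theta|x-y|\le U_q(x)+\tfrac32\theta\rho(y).$$
Hence (c) applies, and (b) gives $|x-y|\le\rho(y)/2$. The same patch therefore competes throughout $B(x,J)$, where $W\le P+5\theta|x-y|+5\theta J$ in every mode. The rules are monotone and commute with constants, so the claim follows. ∎

**Lemma III.4.** If Theorem III.2 holds in dimension $d-1$, then it holds in dimension $d$ for formats with $\ker G\ne0$.

*Proof.* A unimodular change of coordinates alters $J$, $L$ and distances by computable factors. We may thus assume that the last column of $G$ is zero. Let $G'$ consist of the other columns, and write points as $(z,s)\in\mathbb R^{d-1}\times\mathbb R$.

Put $\theta=\varepsilon/(8J)$. Let $C'\ge J$ be the constant for the format $(G',6LJ,Q)$, Lipschitz constant $L$ and tolerance $\theta$. Set
$$r=2C'(1+1/M)/\theta,\qquad \lambda=9Lr/\theta^2,\qquad \rho=Mr.$$
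Both $\rho$ and $M\lambda$ are computable multiples of $1+M$. Define
$$\tilde V_q(z,s)=\min_{j\in\mathbb Z}\Big\{V_q(z,j)+\frac{(s-j)^2}{2\lambda}\Big\}.$$
The Lipschitz bound gives $|\tilde V-V|\le L^2\lambda$, and every minimizer satisfies $|s-j|\le3L\lambda$. We apply Lemma III.3 to $U=\tilde V^M$.

Fix $y=M(z_0,s_0)\in D$ and $q_0$. Let $j_0$ attain $\tilde V_{q_0}(z_0,s_0)$, and put $p=(s_0-j_0)/\lambda$, so that $|p|\le3L$. For all modes $q$ define
$$h_q(z)=\min_{j\in\mathbb Z,\ |j-j_0|\le\theta\lambda}\{V_q(z,j)-pj+2\theta|j-j_0|\}-\frac{\lambda p^2}2,$$
$$\Gamma_q(z,s)=h_q(z)+ps-\tilde V_q(z,s).$$
Then $h$ is $L$-Lipschitz, $\Gamma$ is $2L$-Lipschitz in $z$, and $\Gamma_{q_0}(z_0,s_0)\le0$. We have the identity
$$p(s-j)-\frac{\lambda p^2}2=\frac{(s-j)^2-\big((s-s_0)-(j-j_0)\big)^2}{2\lambda}.$$
If $j$ attains $h_q(z)$, $k=|j-j_0|$ and $|s-s_0|\le r$, it gives
$$\Gamma_q(z,s)\ge2\theta k-\frac{k^2+r^2}{\lambda}\ge\theta k-\frac{\theta r}2. \tag{3}$$

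Call $q$ *active* if $\Gamma_q\le r$ at some real point of $B((z_0,s_0),r)$. For active $q$ and $|z-z_0|\le2r$, inequality (3) gives $\theta k\le r+6Lr+\theta r/2\le8Lr$. Hence $k+J\le\theta\lambda$. Consequently, for every mode $q'$ and all lattice points $(z',j')\in B((z,j),J)$,
$$h_{q'}(z')+pj'-\big(h_q(z)+pj\big)\le V_{q'}(z',j')-V_q(z,j)+2\theta J. \tag{4}$$
The point $(z,j)$ lies within $4L\lambda$ of $y/M$. If $C(1+M)\ge4LM\lambda$ and $z$ is a lattice point, then $V$ is a supersolution there.

Form a rule system in dimension $d-1$ by deleting the rules attached to inactive modes and replacing every other $F$ by
$$F^p(v)=F\big((e,i)\mapsto v(e)+pi\big)-2\theta J.$$
Since $|F^p(0)|\le6LJ$, it has format $(G',6LJ,Q)$. By (4), $h$ is a supersolution of it on $B(z_0,2r)$. The induction hypothesis gives a $\theta$-supersolution $H$ on $B(Mz_0,\rho)$ with $|H-h^M|\le\theta\rho/2$ there.

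Take $P_q(z,j)=H_q(z)+pj$. Condition (a) follows from $\Gamma_{q_0}(z_0,s_0)\le0$, and (b) follows from (3). If $P_q(x)\le U_q(x)+2\theta\rho$ with $x\in B(y,\rho)$, then $\Gamma_q(x/M)\le\frac52\theta r\le r$, so $q$ is active. Thus (c) holds with $\alpha=3\theta J$. Lemma III.3 gives an $\varepsilon$-supersolution within $2\theta\rho+L^2M\lambda$ of $V^M$ on $D$. ∎

Near the origin there may be no invariant direction. There we insert or delete scales. For $s>0$, let the *profile* $\pi(s)$ be the function $x\mapsto(V(sx)-V(0))/s$ on the real ball $B(0,2)$. Profiles are compared in the uniform norm.

**Lemma III.5.** From $d,|Q|,L$ and $\eta\in(0,1]$ one can compute $n_0$ with the following property. For every $L$-Lipschitz $V$, every $s_0>0$, every $s^*\ge4^{n_0}s_0$ and every $n\ge n_0$, there are $s_1,\dots,s_n\in[s_0,s^*]$ with $s_n=s^*$ and
$$\|\pi(4s_k)-\pi(s_{k+1})\|\le\eta\qquad(0\le k<n). \tag{5}$$

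*Proof.* Profiles are $L$-Lipschitz and vanish at $0$. They can therefore be divided into a computable number $N$ of classes of diameter at most $\eta/2$. Moreover, $\|\pi(s)-\pi(s')\|\le4L|\ln(s/s')|$.

Put $\beta=\eta/(12L)$, and call a step *regular* if it multiplies the scale by a factor in $[4^{1-\beta},4]$. A regular step satisfies (5) with $\eta/2$. It still satisfies (5) if its endpoint is replaced by any scale whose profile lies in the same class. Let $y_0=\lceil N/\beta\rceil$. For $y\ge y_0$, the ratio $4^y$ can be covered by any number of regular steps between $y$ and $y+N$.

Take $n_0=2N+2y_0$ and concatenate three paths.

1. Follow $s_0,4s_0,\dots,4^Ns_0$. Two of these profiles share a class. This gives a loop of length at most $N$, which may be repeated any number of times.
2. Go to $4^{N+y_0}s_0$ in any number of steps between $y_0$ and $y_0+N$.
3. Go to $s^*$ by regular steps. Shorten this path to at most $N$ steps by always landing on the last of its scales in the class just reached.

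Suitable choices in the first two parts give every total length $n\ge n_0$. ∎

### C. Proof of Theorem III.2

**Step 1: The modes.** Draw an edge $q\to q'$ if, for some $x\in\mathbb Z^d$, a rule attached to $(\sigma(x),q)$ has target $q'$. Let $N_q$ be the number of modes reachable from $q$, including $q$. Let $c_q$ be the maximum of $V_{q'}(0)$ over these modes. Every edge is of one of two kinds:

- *level*: $c_q=c_{q'}$ and $N_q=N_{q'}$;
- *descending*: $c_q\ge c_{q'}$ and $N_q\ge N_{q'}+1$.

By integer programming, compute $R$ such that every pattern occurring on $\mathbb Z^d$ occurs in $B(0,R)$. If $V$ is a supersolution on that ball, then (2) gives $V_{q'}(0)\le V_q(0)+2L(R+J)$ along every edge. In that case
$$0\le c_q-V_q(0)\le C_2:=2|Q|L(R+J). \tag{6}$$

For $d=0$ and $D\neq\emptyset$, take $W_q=V_q-c_q+Mc_q+(C_2+J)N_q$. Rules along level edges are preserved, and rules along descending edges hold by (2) and (6). The error bound also follows from (6). From now on let $d\ge1$, and assume the theorem in dimension $d-1$.

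**Step 2: Away from the origin.** We claim that there are computable $\gamma\in(0,\frac18]$ and $C_1\ge1$ with the following property. Suppose $M'>0$,
$$C_1(1+M')\le\rho\le\gamma|y|,$$
and $V$ is a supersolution at all $z$ with $|M'z-y|\le3\rho$. Then some $\tilde P$ is an $\varepsilon/2$-supersolution on $B(y,2\rho)$ and lies within $C_1(1+M')$ of $V^{M'}$ there.

Call a row $g$ of $G$ *near* if $|g\cdot y|\le(3\|g\|_1+J)\rho$. If the near rows had rank $d$, then $|y|/\rho$ would be bounded by a constant of the format. A small $\gamma$ excludes this.

Every other row has constant sign and modulus above $J\rho\ge J(1+M')$ on the real ball $B(y,3\rho)$. Its pattern entry is therefore the same at all lattice points of that ball and at all $z$ with $M'z$ in that ball. Freeze these entries and apply Lemma III.4 to the near rows, with $D=B(y,2\rho)$. There are finitely many sets of rows, so one constant $C_1$ suffices.

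**Step 3: The reference function.** Put $\theta=\varepsilon/(10J)$, and take $n_0$ from Lemma III.5 for $\eta=\theta\gamma/8$. Set
$$r_0=4(C_1+C_2+J)/(\gamma\theta),\qquad r_k=4^kr_0.$$
Let $n\ge n_0$ be least with $r_n\ge4^{n_0}Mr_0$. Then $r_n\le4^{n_0+1}r_0(1+M)$. Apply Lemma III.5 with $s_0=r_0$ and $s^*=r_n/M$, and put $M_k=r_k/s_k$. Thus
$$M_0=1,\qquad M_n=M,\qquad 1+M_k\le2r_k/r_0.$$
Let $k(x)$ be the largest $k\le n$ with $r_k\le|x|$, or $0$ if there is none. Let
$$\rho(x)=\gamma\min\{\max\{|x|,r_0\},r_n\}.$$
This function is $\frac12$-Lipschitz and at least $2J$. For $k=k(y)$ we have $\rho(y)\ge\gamma r_k$, and so
$$(C_1+C_2)(1+M_k)\le\theta\rho(y)/2. \tag{7}$$

Require $C(1+M)\ge8r_n$. If $D$ misses $B(0,2r_n)$, then Step 2 with $M'=M$ provides patches for $U=V^M$, and Lemma III.3 finishes the proof.

Otherwise $V$ is a supersolution on $B(0,6s^*)$, and (6) holds. Put $\bar V=V-V(0)$ and
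$$a_q=Mc_q+7Lr_nN_q,\qquad U_q(x)=a_q+\bar V_q^{M_{k(x)}}(x).$$
By (6), $|U-V^M|\le MC_2+(2+7|Q|)Lr_n$ everywhere. Inequality (5) says exactly that
$$|\bar V^{M_k}-\bar V^{M_{k+1}}|\le\eta r_{k+1}\quad\text{on }B(0,2r_{k+1}). \tag{8}$$

**Step 4: The patches.** Fix $y\in D$, and write $k=k(y)$ and $\rho=\rho(y)$. If $k=0$, let $\tilde P=V$. Otherwise take $\tilde P$ from Step 2 with $M'=M_k$. For $k<n$, the points at which $V$ must be a supersolution lie in $B(0,6s_k)\subseteq B(0,6s^*)$. For $k=n$, they are covered by the hypothesis of the theorem. Define
$$P_q=\tilde P_q-M_kc_q+a_q.$$

On $B(y,2\rho)$ we have $|k(x)-k|\le1$, and also $|x|\le5r_k$ if $k<n$. By (8),
$$|U_q-a_q-\bar V_q^{M_k}|\le4\eta r_k\le\theta\rho/2$$
on this ball. Together with (6) and (7), this gives $|P-U|\le\theta\rho$ on $B(y,2\rho)$.

We check that $P$ is an $\varepsilon/2$-supersolution on $B(y,\rho)$. Along a level edge, the same constant is added to both modes. If $k=n$, the added constant is $7Lr_nN_q$, which does not increase along any edge. If $k<n$, then $|P_q-a_q|\le3Lr_n$ on $B(y,2\rho)$, whereas $a_q-a_{q'}\ge7Lr_n\ge6Lr_n+J$ along a descending edge. The corresponding rule therefore holds by (2).

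Lemma III.3 now gives an $\varepsilon$-supersolution within $2\theta\gamma r_n$ of $U$ on $D$. All errors are bounded by computable multiples of $1+M$. ∎

## IV. SOUNDNESS OF SELF-SIMILAR ABSTRACTIONS

In this section the system is a lattice system. Fix rationals $0\le\vartheta_1<\vartheta_2$ and $\delta>0$, and put
$$g=\frac{\vartheta_2-\vartheta_1}2,\qquad \vartheta=\vartheta_1+g,\qquad \Lambda=\lceil\vartheta_2\rceil,$$
$$\beta=\frac g{8\vartheta_2},\qquad \varepsilon=\min\Big\{1,\frac{\beta g}8\Big\},\qquad A=|x_0|+J+\vartheta_1.$$
Note that $\beta<1$ and $\beta\vartheta+3\varepsilon\le g/2$.

The abstraction watches the system in rounds that last from time $t$ to about $(1+\beta)t$. It records the state and the unspent perturbation budget, both divided by $t$.

### A. The Value of One Round

A *mode* is a pair $m=(q,p)$, where $q$ is an automaton state and $p$ is the largest priority entered during the current round. Initially $p=0$. We write $m\oplus x$ for the mode after reading $\ell(x)$.

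A *position* is a triple $(a,e,q)$ with $a\in\varepsilon\mathbb Z^d$, $|a|\le A$ and $e\in\varepsilon\mathbb Z\cap[0,\vartheta_1]$. An *outcome* is a triple $(a,e,m)$ with the same ranges for $a$ and $e$. For a set $S$ of outcomes and an integer $t\ge1$, define
$$\psi_S(x,m)=\max\Big\{-\Lambda,\ \max_{(a,e):\,(a,e,m)\notin S}\big(-(1+\beta)e-|x-(1+\beta)a|\big)\Big\},$$
$$\varphi^t_S(x,m,\tau)=t\,\psi_S(x/t,m)-\Lambda|\tau-(1+\beta)t|.$$
Thus $-\psi_S$ is the scaled budget, capped at $\Lambda$, that the environment needs to end a round outside $S$. The Bellman operator is
$$\mathcal TZ(x,m,\tau)=\min_u\max_v\mathbf E\,Z(x+\Delta,m\oplus x,\tau+1).$$

Write $\varphi=\varphi_S^t$. A *majorant* is a function $Z\ge\varphi$, defined for $(x,\tau)\in\mathbb Z^{d+1}$, that is $1$-Lipschitz in $x$ and satisfies $Z\ge\mathcal TZ$. The iterates
$$Z_0=\varphi,\qquad Z_{n+1}(x,m,\tau)=\max_y\big\{\max(\varphi,\mathcal TZ_n)(y,m,\tau)-|x-y|\big\} \tag{9}$$
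increase to the least majorant $Z=Z^t_S$, which is a fixed point of (9). Both $0$ and $(1+\beta)t-\tau$ are majorants, so
$$\varphi\le Z\le\min\{0,(1+\beta)t-\tau\}. \tag{10}$$
In particular, $-2\Lambda t\le Z(x,m,t)\le0$. Since $Z(\cdot,\cdot,\tau\pm1)+\Lambda$ is a majorant, $Z$ is $\Lambda$-Lipschitz in $\tau$. Each value of $Z_n$ is a computable rational, because jumps longer than $-\varphi(x,m,\tau)$ are never optimal.

The *greedy environment* starts from $(x,m)$ with clock $\tau=t$. At each step it jumps to a maximizer $y$ in the fixed-point equation. It stops if $\varphi\ge\mathcal TZ$ there. Otherwise it answers the input $u$ with a maximizing $v$.

Let $T$ be the number of steps before it stops. Let $(X_n,m_n)$ be the state after the jump at step $n$, and let $c_n$ be the total length of the jumps so far. Each jump raises $Z$ by exactly its length and lands where $Z=\max(\varphi,\mathcal TZ)$. Hence, for $n\le T$,
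$$Y_n:=Z(X_n,m_n,t+n)-c_n\ \ge\ Z(x,m,t)+\sum_{i<n}\chi_i, \tag{11}$$
where the $\chi_i$ are martingale differences. They satisfy $|\chi_i|\le2J$, because the next mode does not depend on the current noise. At step $T$ we have $Z=\varphi$.

**Proposition IV.1.** One can compute an integer $t_*$ and rationals $z_S(a,q)$ such that, for all $S,a,q$ and all integers $t\ge t_*$,
$$\big|t^{-1}Z^t_S(\lfloor ta\rfloor,(q,0),t)-z_S(a,q)\big|\le2\varepsilon.$$

*Proof.* The inequalities $Z\ge\mathcal TZ$ and $Z(x,m,\tau)\ge Z(x+i,m,\tau)-1$, for $|i|=1$, form a rule system in dimension $d+1$. Extend $Z^t_S$ to $\mathbb R^{d+1}$ with Lipschitz constant $L=1+\Lambda$. The extension is at least $\varphi_S^t-L$.

Apply Theorem III.2 with $D=\mathbb Z^{d+1}$, $M=t'/t$ and tolerance $\alpha=\varepsilon/(6\Lambda)$. The resulting $W$ is $(1+\alpha)$-Lipschitz in $x$ and satisfies $\mathcal TW\le W+\alpha$. Since $(\varphi^t_S)^M=\varphi^{t'}_S$, it also satisfies $W\ge\varphi^{t'}_S-(C+L)(1+M)$. Therefore
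$$(1-\alpha)W+\alpha\big((1+\beta)t'-\tau\big)+(C+L)(1+M)$$
is a majorant of $\varphi^{t'}_S$, and it dominates $Z^{t'}_S$. Evaluating it gives
$$\frac{Z^{t'}_S(\lfloor t'a\rfloor,m,t')}{t'}\le\frac{Z^t_S(\lfloor ta\rfloor,m,t)}t+3\Lambda\alpha+2(C+L)\Big(\frac1t+\frac1{t'}\Big).$$
The same holds with $t$ and $t'$ exchanged. For $t,t'\ge t_*:=\lceil8(C+L)/\varepsilon\rceil$, the two quotients thus differ by at most $\varepsilon$.

It remains to approximate $Z$ at $t=t_*$. For $n\ge3\Lambda t$, (10), (11) and Azuma's inequality give
$$\mathbf P(T>n)\le\exp\big(-(n-3\Lambda t)^2/(8nJ^2)\big)$$
against any inputs. Use at step $i$ the input attaining $\mathcal TZ_{n-1-i}$. Then $Z_{n-i}(X_i,m_i,t+i)-c_i$ is a supermartingale, while $Y_i$ is a submartingale. Stopping both at $\min(T,n)$ yields
$$0\le Z(x,m,t)-Z_n(x,m,t)\le\Lambda(t+n)\,\mathbf P(T>n).$$
The right side tends to zero at a computable rate. ∎

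### B. Construction of the Abstraction

Define a finite parity game $\mathbb G$ on the positions. At $(a,e,q)$, the controller chooses an *admissible* set $S$ of outcomes, meaning that
$$e+\beta\vartheta+z_S(a,q)<0. \tag{12}$$
The environment chooses $(a',e',(q',p))\in S$. The move has priority $p$ and leads to $(a',e',q')$. A player who cannot move loses. The controller wins an infinite play if the largest priority occurring infinitely often is even. Each position is won by one player with a positional strategy, and these strategies are computable [17].

Choose an integer $t_0\ge t_*$ with
$$\beta t_0\ge2,\qquad A+\vartheta_1+\Lambda+1\le\varepsilon t_0,\qquad \sum_{t\ge t_0}\omega_t\le\delta,$$
where $\omega_t=\exp(-\varepsilon^2t/(16\Lambda J^2))$. By the maximal form of Azuma's inequality, $\omega_t$ bounds the probability that a martingale with increments bounded by $2J$ rises by $\varepsilon t$ within $2\Lambda t$ steps. The same bound holds for a fall. A round with clock $t$ is followed by a round with clock $t'=\lfloor(1+\beta)t\rfloor$.

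Let $[x]_t$ denote $x/t$ rounded toward zero to the $\varepsilon$-grid. Against a $\vartheta_1$-bounded environment, for $t\ge1$,
$$|X_t|\le At,\qquad R_t:=\vartheta_1t-\sum_{s<t}|\xi_s|\in[0,\vartheta_1t].$$
The *opening* is the finite tree of the first $t_0$ steps against such environments. It is *won* if $([X_{t_0}]_{t_0},[R_{t_0}]_{t_0},q_{t_0})$ is winning for the controller in $\mathbb G$.

**Definition IV.2.** The *self-similar abstraction* consists of the opening followed by $\mathbb G$. Its value $\nu$ is the maximum over policies of the minimum over $\vartheta_1$-bounded environments of the probability of winning the opening.

Only finitely many policies differ on the opening. For each of them, backward induction gives the minimum and a deterministic environment attaining it. Hence $\nu$ is a computable rational.

### C. Soundness

**Theorem IV.3.** For a lattice system, the self-similar abstraction is sound, and the policy it yields is computable.

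*Proof.* Play the opening optimally. At the start of each round, at time $t$, the policy holds a winning position $(a,e,q)$ with $a=[X_t]_t$ and $q=q_t$. It cannot observe $R_t$, so we maintain the invariant $e\ge[R_t]_t$. At time $t_0$ it takes the largest $e$ for which $(a,e,q)$ is winning. If the opening is won, such an $e$ exists and the invariant holds.

Let $S$ be the set prescribed by the winning strategy, and reset the mode to $m_t=(q,0)$. At each time $s\in[t,t')$, apply an input attaining $\mathcal TZ_{t'-s-1}(X_s,m_s,s)$, using the iterates (9) for $\varphi=\varphi^t_S$. At time $t'$, move to the outcome $([X_{t'}]_{t'},e'',m_{t'})\in S$ with the largest $e''$. Whenever a required position or outcome does not exist, the policy *fails* and plays arbitrarily from then on.

If the policy never fails, its positions form a play consistent with the winning strategy. The priority of each move is the largest priority entered in that round. Hence $X\vDash\Psi$.

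The iterates are $1$-Lipschitz in $x$ and satisfy $Z\ge Z_{n+1}\ge\mathcal TZ_n$. Therefore
$$\varphi(X_{t'},m_{t'},t')\le Z(X_t,m_t,t)+\sum_{t\le s<t'}(|\xi_s|+\chi_s),$$
with martingale differences $|\chi_s|\le2J$. Call the round *good* if $\sum_s\chi_s\le\varepsilon t$. This has conditional probability at least $1-\omega_t$.

We have $|X_t-\lfloor ta\rfloor|\le\varepsilon t+1$ and $R_t\le t(e+\varepsilon)$. In a good round, Proposition IV.1 and (12) thus give
$$\varphi(X_{t'},m_{t'},t')+R_{t'}\le t\big(z_S(a,q)+e+\beta\vartheta_1+5\varepsilon\big)+1<1-3\varepsilon t. \tag{13}$$
Suppose that $(a',e',m')=([X_{t'}]_{t'},[R_{t'}]_{t'},m_{t'})$ were not in $S$. The definition of $\varphi$ would give
$$\varphi(X_{t'},m',t')\ge-t'e'-\varepsilon t'-(A+\vartheta_1+\Lambda)\ge-R_{t'}+1-3\varepsilon t,$$
contradicting (13). So the policy does not fail, and $e''\ge e'$ restores the invariant.

The clocks are distinct integers at least $t_0$, so the probability that some round is not good is at most $\delta$. The opening is won with probability at least $\nu$, which proves the theorem. ∎

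## V. ROBUST COMPLETENESS OF SELF-SIMILAR ABSTRACTIONS

### A. Lattice Systems

**Theorem V.1.** For a lattice system, the self-similar abstraction is robustly complete. The environments witnessing this can be taken deterministic.

*Proof.* Fix a policy. The environment first plays within the bound $\vartheta_1$ so that the opening is won with probability at most $\nu$. It suffices to show that, after a lost opening, it can falsify $\Psi$ with probability at least $1-\delta$.

Let $R$ denote $\vartheta_2$ times the elapsed time, minus the total length of the jumps made so far. Consecutive jumps at the same instant are merged into one perturbation, whose norm is at most their total length. The environment keeps a clock $t$, which need not equal the elapsed time. At the start of each round it holds a position $(a,e,q)$ that it wins in $\mathbb G$, with $q$ the current automaton state and
$$X=\lfloor ta\rfloor,\qquad R\ge t(e+g/2). \tag{14}$$
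After a lost opening, $R\ge t_0(e+2g)$. A jump of length at most $\varepsilon t_0+1\le gt_0$ then establishes (14).

**Step 1: Playing a round.** Let $O$ be the set of outcomes with which the environment's winning strategy answers the admissible sets at $(a,e,q)$. Its complement $S$ is not admissible, since otherwise the answer to $S$ would lie in both $S$ and $O$. By Proposition IV.1,
$$Z^t_S(X,(q,0),t)\ge-t(e+\beta\vartheta+2\varepsilon).$$
The environment plays greedily for $Z_S^t$. Put $\mu=e+\beta\vartheta+3\varepsilon$, so that $\mu\le e+g/2<\Lambda$. By (11), with conditional probability at least $1-\omega_t$,
$$Y_n\ge-\mu t\qquad\text{for all }n\le\min(T,2\Lambda t). \tag{15}$$
The value $Y_n$ is known before the jump at step $n$. If it violates (15), the environment stops perturbing forever.

While (15) holds, (10) gives $c_n\le\mu t\le t(e+g/2)$. The budget is therefore never exceeded. Inequality (10) also gives $n\le(\beta+\mu)t<2\Lambda t$. So if (15) holds, the round ends at some $T<2\Lambda t$.

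**Step 2: Restoring the invariant.** At the end of the round $Z=\varphi$, so
$$t\psi_S(X_T/t,m_T)-\Lambda|T-\beta t|-c_T\ge-\mu t>-\Lambda t.$$
Thus $\psi_S(X_T/t,m_T)>-\Lambda$, and some $(a',e',m_T)\in O$ satisfies
$$(1+\beta)te'+|X_T-(1+\beta)ta'|+\Lambda|T-\beta t|+c_T\le\mu t. \tag{16}$$
The environment jumps to $\lfloor t'a'\rfloor$, at a cost of at most $|X_T-(1+\beta)ta'|+A+1$. During the round its budget has gained $\vartheta_2T\ge\vartheta_2\beta t-\Lambda|T-\beta t|$. By (14) and (16), the new value of $R$ is at least
$$(1+\beta)te'+t\big(e+g/2+\beta\vartheta_2-\mu-\varepsilon\big)=(1+\beta)te'+t\big(g/2+\beta g-4\varepsilon\big).$$
Since $4\varepsilon\le\beta g/2$, this is at least $t'(e'+g/2)$. Hence (14) holds for the next round.

**Step 3: The infinite play.** With probability at least $1-\delta$, (15) holds in every round. The positions then form a play consistent with the environment's winning strategy. By (14), $R$ tends to infinity along the rounds, so the elapsed time does too. In particular, only finitely many rounds occur at any one instant. Rounds with $T=0$ have priority $0$ and do not affect the largest recurring priority. That priority is odd, so $\Psi$ fails. ∎

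### B. Systems with Gaussian Noise

**Lemma V.2.** Let (1) satisfy Assumption II.1, and let $\eta>0$ be rational. One can compute a lattice system on some $h\mathbb Z^d\ni x_0$, with increments of the form $\hat\Delta(y,\hat u,\hat v,w)$, that has the following property. There are a label-preserving Borel retraction $r:\mathbb R^d\to h\mathbb Z^d$ and a function $\zeta\ge0$ with $\mathbf E\zeta(w)\le\eta$ such that, for all $x,u,v,w$,
$$2\sup_{x'}|x'-r(x')|+|f(x,u,v)+b(x)w-\hat\Delta(r(x),\hat u,\hat v,w)|\le\zeta(w).$$

*Proof.* Apply Assumption II.1 with a small precision $\eta'$, and refine the partition so that labels are constant on cells.

Each cell $\Phi$ is a relatively open rational polyhedron, whose closure is the sum of a polytope and a cone. Fix a rational $a\in\Phi$. Decompose $x\in\Phi$ as $p+k$ accordingly, and let $\lambda\in(0,1)$. The point $(1-\lambda)p+\lambda a+k$ is within $O(\lambda)$ of $x$. It is also the center of a relative ball in $\Phi$ whose radius is a fixed multiple of $\lambda$. Both constants are independent of $x$.

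Take $\lambda$ small, and then take $1/h\ge1/\eta'$ to be a large multiple of all denominators involved. Every $x$ now has a lattice point $r(x)$ in its own cell within distance $\eta'$. We let $r$ fix lattice points.

Let $\hat w$ be a function of $w$ that takes finitely many rational values with rational probabilities. Let $\hat\Delta$ be $\hat f+\hat b\hat w$ rounded to the lattice. Then
$$\zeta(w)=4\eta'+\eta'|w|+\max|\hat b|\cdot|w-\hat w|$$
satisfies the inequality. Its mean is at most $\eta$ if $\eta'$ is small and $\hat w$ is fine enough. After scaling by $1/h$, the cell of a lattice point is determined by a pattern $\operatorname{sat}_J(Gx)$, as Definition II.2 requires. ∎

We can now state the main result.

**Theorem V.3.** There is an algorithm whose input consists of

- a lattice system, or a system (1) with polyhedral labels that satisfies Assumption II.1;
- an $\omega$-regular specification $\Psi$;
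- rationals $0\le\vartheta_1<\vartheta_2$ and $\delta>0$;

and whose output is a finite abstraction that is sound and robustly complete in the sense of Definition II.6, together with its value $\nu$ and its policy. In particular,
$$\operatorname{Val}(\vartheta_2)-\delta\le\nu\le\operatorname{Val}(\vartheta_1)+\delta.$$

*Proof.* For lattice systems, combine Theorems IV.3 and V.1. For (1), put $g'=(\vartheta_2-\vartheta_1)/3$ and apply Lemma V.2 with $\eta=g'\delta/2$. By the maximal inequality for averages of i.i.d. nonnegative variables, the event
$$E=\Big\{\sum_{t<T}\zeta(w_t)\le g'T\text{ for all }T\ge1\Big\}$$
has probability at least $1-\delta/2$. Construct the self-similar abstraction of the lattice system for intensities $\vartheta_1+g'<\vartheta_2-g'$, measured in the original units, and error $\delta/2$.

*Soundness.* Apply the lattice policy to the quantized states $r(X_t)$. They evolve as the lattice system with a perturbation $\hat\xi_t$ satisfying $|\hat\xi_t|\le|\xi_t|+\zeta(w_t)$. Setting $\hat\xi_t=0$ from the first violation of $E$ onward defines a $(\vartheta_1+g')$-bounded lattice environment. On $E$, the two trajectories have the same labels. Hence $\mathbf P(X\vDash\Psi)\ge\nu-\delta$.

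*Completeness.* Given a policy for (1), restrict it to lattice histories and round its inputs. Theorem V.1 supplies a lattice environment against the resulting policy. In (1), use the same $v_t$ and put
$$\xi_t=\hat\xi_t+\hat\Delta_t-f(X_t,u_t,v_t)-b(X_t)w_t.$$
From the first violation of $E$ onward, put $\xi_t=0$ instead. This environment is $\vartheta_2$-bounded, and on $E$ the two trajectories coincide. Hence $\mathbf P(X\vDash\Psi)\le\nu+\delta$. ∎

**Corollary V.4.** For the inputs of Theorem V.3 and rationals $\rho_1<\rho_2$, an algorithm does one of the following:

1. it returns a policy guaranteeing probability at least $\rho_1$ at intensity $\vartheta_1$;
2. it correctly reports that no policy guarantees $\rho_2$ at intensity $\vartheta_2$.

Moreover, for all but countably many $\vartheta>0$, the values $\nu$ converge to $\operatorname{Val}(\vartheta)$ as $\vartheta_1,\vartheta_2\to\vartheta$ and $\delta\to0$.

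*Proof.* Take $\delta=(\rho_2-\rho_1)/3$ and compare $\nu$ with $\rho_1+\delta$. The convergence holds at every continuity point of the monotone function $\operatorname{Val}$. ∎

## VI. A DISCUSSION ON PERTURBATIONS BOUNDED IN LONG-RUN MEAN

For liveness properties it is natural to allow arbitrary transient perturbations. Let $\operatorname{Val}_\infty(\vartheta)$ be the value against environments that satisfy, almost surely,
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}|\xi_t|\le\vartheta.$$
The opening is then irrelevant, and $\mathbb G$ alone determines the answer.

**Theorem VI.1.** For the systems and specifications of Theorem V.3, there is $\vartheta^*\in[0,\infty]$ with the following properties.

1. If $\vartheta<\vartheta^*$, then $\operatorname{Val}_\infty(\vartheta)=1$, and some policy attains this value.
2. If $\vartheta>\vartheta^*$, then $\operatorname{Val}_\infty(\vartheta)=0$.
3. Given rationals $0<\vartheta_1<\vartheta_2$, an algorithm outputs a true statement among "$\vartheta^*\ge\vartheta_1$" and "$\vartheta^*\le\vartheta_2$". In particular, $\vartheta^*$ is computable when it is finite.

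*Proof.* Put $\vartheta^*=\inf\{\vartheta:\operatorname{Val}_\infty(\vartheta)=0\}$. It suffices to output, for any rationals $0<\vartheta_1<\vartheta_2$, a true statement among the following:

(i) some policy satisfies $\Psi$ almost surely against all environments whose long-run mean is almost surely below $\vartheta_1$;

(ii) $\operatorname{Val}_\infty(\vartheta_2)=0$.

The couplings in Theorem V.3, with the strong law of large numbers in place of $E$, reduce this to lattice systems.

Let $\bar e$ be the largest element of $\varepsilon\mathbb Z\cap[0,\vartheta_1]$. Let $Q_1$ be the set of automaton states reached by words that start with $\ell(x_0)$ and use only labels occurring on the lattice.

Suppose the environment wins $\mathbb G$ from $(0,\bar e,q)$ for some $q\in Q_1$. With finitely many jumps, it steers the automaton to $q$ and the state to $0$. It then plays as in Theorem V.1, from an arbitrarily large clock $t$ and with a fictitious initial budget $t(\bar e+g/2)$. Its long-run mean is at most $\vartheta_2$, and $\Psi$ holds with probability at most $\sum_{s\ge t}\omega_s$. This proves (ii).

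Otherwise the controller wins from all these positions. It runs the rounds of Theorem IV.3 from time $1$ and restarts after every failure. An attempt begun at time $T$ uses the position $(0,\bar e,q_T)$ and proceeds as if the time were an integer
$$t>\max\{t_0,T,|X_T|/\varepsilon\}.$$
For the analysis, put $R_{t+n}=\vartheta_1(t+n)-\sum_{T\le s<T+n}|\xi_s|$.

Almost surely, $\sum_{s<T'}|\xi_s|\le\vartheta_1T'$ for all large $T'$. In all sufficiently late attempts, therefore, $R_{t+n}\ge0$ and $|X_{T+n}|\le A(t+n)$. By the proof of Theorem IV.3, such an attempt fails only if one of its rounds is not good. For the $j$th attempt, the probability of such a round is at most $\sum_{s\ge j}\omega_s$, which is summable in $j$.

By the Borel–Cantelli lemma, almost surely some attempt never fails. The parity condition ignores finite prefixes of the automaton's run, so (i) follows. ∎

## VII. CONCLUSION

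We have shown that robustly complete synthesis does not need a bounded working space. For bounded-drift systems satisfying Assumption II.1, and for their lattice counterparts, a finite opening followed by a finite parity game settles every probabilistic $\omega$-regular specification over polyhedral labels. The price is an arbitrarily small slack in probability and in the running mean of the perturbation. Without perturbation the problem is undecidable.

We make no claim of efficiency. The scale $t_0$ comes from nested compactness bounds, and the policy keeps an unbounded clock although the abstraction is finite. Our proof does not cover unbounded drift, or slack restricted by a stepwise $\mathcal L^1$ or pointwise bound. It would be interesting to know which of these settings admit finite complete abstractions, and how small the abstraction can be made in fixed dimension.

## REFERENCES

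[1] Y. Meng and J. Liu, "Robustly complete finite-state abstractions for control synthesis of stochastic systems," arXiv:2303.05566, 2023.

[2] E. Asarin and A. Bouajjani, "Perturbed Turing machines and hybrid systems," in *Proc. LICS*, 2001.

[3] J. Liu, "Robust abstractions for control synthesis: Completeness via robustness for linear-time properties," in *Proc. HSCC*, 2017.

[4] Y. Meng and J. Liu, "Robustly complete finite-state abstractions for verification of stochastic systems," arXiv:2205.01854, 2022.

[5] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[6] A. Abate, M. Giacobbe, S. Ichtchenko, and D. Roy, "Complete $\omega$-regular supermartingale certificates," arXiv:2605.21134, 2026.

[7] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, vol. 27, pp. 272–293, 2002.

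[8] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, pp. 2008–2037, 2009.

[9] T. Brázdil, V. Brožek, K. Etessami, and A. Kučera, "Approximating the termination value of one-counter MDPs and stochastic games," *Inform. and Comput.*, vol. 222, 2013.

[10] P. A. Abdulla, N. Bertrand, A. Rabinovich, and Ph. Schnoebelen, "Verification of probabilistic systems with faulty communication," *Inform. and Comput.*, vol. 202, 2005.

[11] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, 1995.

[12] A. Borodin, J. Kleinberg, P. Raghavan, M. Sudan, and D. P. Williamson, "Adversarial queuing theory," *J. ACM*, vol. 48, 2001.

[13] K. Chatterjee and L. Doyen, "Energy parity games," *Theoret. Comput. Sci.*, vol. 458, 2012.

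[14] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 111, 1989.

[15] G. Barles and E. Chasseigne, "An illustrated guide of the modern approaches of Hamilton–Jacobi equations and control problems with discontinuities," arXiv:1812.09197.

[16] Y. Achdou and C. Le Bris, "Homogenization of Hamilton–Jacobi equations with defects leading to stratified problems," arXiv:2412.07280, 2024.

[17] E. Grädel, W. Thomas, and T. Wilke, eds., *Automata, Logics, and Infinite Games*, LNCS 2500. Springer, 2002.

[18] M. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
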